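\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{amsthm}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\BB}{\mathbf{B}}

\title{Jackson network in a random environment:\\ quenched product form and its strong approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a stable Jackson network with Poisson inputs and exponential services whose servers are switched ON and OFF by independent alternating renewal processes. Given the history of breakdowns, its stationary law agrees on the exponential scale with the product form of the averaged network. If the ON and OFF periods have finite third moments, the logarithm of the ratio of the two laws is approximated by an explicit Gaussian field, with almost sure error $O(n^{1/3}(\log n)^{2/3})$ over all states with at most $n$ customers. Unless the field vanishes, no coupling gives a smaller order. In almost every direction the error divided by $n^{1/3}$ converges in law to the maximum of a sum of Brownian motions minus a quadratic form.
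\end{abstract}

\section{Introduction}

The best known property of a Jackson network is the product form of its stationary distribution \cite{jackson}. Breakdowns usually destroy it. Product forms survive in special models, where the environment leaves the loads unchanged \cite{zhu,economou} or where customers are rerouted or stalled during repairs \cite{sauer,krenzler}.

Without such mechanisms one turns to approximations. Bashtova and Lenena \cite{BL} considered servers governed by alternating renewal processes, a model suggested by crossroads and traffic lights, and gave a strong approximation of the queue lengths by a reflected Brownian motion. In their theorem the environment of station $j$ enters through two numbers: the fraction $\alpha_j$ of ON time and its asymptotic variance $D_j$. These numbers do not determine the stationary probability of a large queue. For example, that probability decays only polynomially if the repair times are regularly varying, because one long repair is enough to create the queue.

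We ask what happens when the history of breakdowns is known. How far from a product form is the conditional, or \emph{quenched}, stationary law? We answer this for networks with Poisson inputs, exponential services and no bottlenecks, so that the averaged network has a product form. The routing is arbitrary. It turns out that $\alpha_j$ and $D_j$ again describe the answer. The logarithm of the quenched probability of a state with $n$ customers consists of Jackson's term of order $n$, a Gaussian term of order $n^{1/2}$ and, given third moments, a non-Gaussian term of order $n^{1/3}$.

For reliable networks, large deviations were studied in \cite{atar,ignatiouk,puhalskii}, and the description of rare states by the time-reversed fluid model goes back to \cite{aht}. These works suggest the first term. Gaussian corrections to conditional large deviations are known for sums of independent variables \cite{dembo,bovier}. We know of no earlier result on the second or third term for a network. Our proofs use the familiar exponential harmonic functions of a Jackson network \cite{mcdonald,ignatiouk}. The idea of switching between them according to a minimum of shifted linear functions is borrowed from importance sampling \cite{dsw,dw}.

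We carry the notion of strong approximation used in \cite{BL} over to random fields. Throughout, $|\cdot|$ is the $\ell^1$ norm.

\begin{definition}
A random field $\{\zeta(x),\,x\in\mathbb Z_+^K\}$ admits an $r$-strong approximation by a field $\overline\zeta$ if the two can be coupled so that $\max_{|x|\le n}|\zeta(x)-\overline\zeta(x)|=o(n^{1/r})$ a.s.
\end{definition}

\section{System description}

\subsection{The network and its quenched law}

The stations are indexed by $[K]=\{1,\dots,K\}$. They receive independent Poisson flows of rates $\lambda_j\ge0$, and service times at station $j$ are exponential with rate $\mu_j$. The routing matrix $P=\|p_{jk}\|$ has spectral radius less than one, and $p_{j0}=1-\sum_kp_{jk}$.

An \emph{environment} is a family of measurable functions $\chi_j:(-\infty,0]\to\{0,1\}$ such that
\begin{equation}\label{lln}
\frac1s\int_{-s}^0\chi_j(t)\,dt\to\alpha_j>0,\qquad s\to\infty .
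\end{equation}
Server $j$ is ON when $\chi_j(t)=1$. Given $\chi$, the queue length vector $Q$ is driven by independent Poisson clocks. An arrival clock of intensity $\lambda_j$ adds the unit vector $e_j$. A clock of intensity $\mu_j\chi_j(t)p_{jk}$, $0\le k\le K$, adds $e_k-e_j$ if $Q_j>0$, where $e_0=0$.

Let $\gamma=\lambda+P^{\top}\gamma$, $\nu_j=\alpha_j\mu_j$ and $\rho_j=\gamma_j/\nu_j$. We always assume that $0<\rho_j<1$ for all $j$. The reliable network with service rates $\nu_j$ has the stationary law
$$\pi(x)=\prod_{j}(1-\rho_j)\rho_j^{x_j}.$$
The dynamics is monotone in the initial state. Hence the network started empty at time $-T$ increases to a limit as $T\to\infty$, and the limit is finite by Lemma~\ref{tail} below. We keep the notation $Q$ for this limit and put
$$\pi^\chi(x)=\PP^\chi(Q(0)=x),\qquad F(x)=\log\frac{\pi^\chi(x)}{\pi(x)},$$
where $\PP^\chi$ is the law of the clocks for fixed $\chi$.

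In the \emph{renewal environment}, the $\chi_j$ are independent stationary alternating renewal processes. The ON and OFF periods of server $j$ are independent copies of positive integrable variables $u_j$ and $v_j$. Then $\EE\pi^\chi$ is the usual stationary law, and
$$\alpha_j=\frac{\EE u_j}{\EE(u_j+v_j)},\qquad D_j=\frac{\mathsf{Var}\big((1-\alpha_j)u_j-\alpha_jv_j\big)}{\EE(u_j+v_j)} .$$

\subsection{Reversed fluid path and the Gaussian field}

For $B\subset[K]$ we write $G=[K]\setminus B$. Given $\theta\in\mathbb R^K$, define $z=z^{B,\theta}$ by
$$z_0=1,\qquad z_j=e^{\theta_j}/\rho_j\quad(j\in B),\qquad z_i=\sum_{k=0}^Kp_{ik}z_k\quad(i\in G),$$
and put
$$b^B_j(\theta)=\nu_j\Big(\sum_{k=0}^Kp_{jk}\frac{z_k}{z_j}-1\Big),\qquad h^B(\theta)=\sum_i\lambda_i(z_i-1)+\sum_jb_j^B(\theta).$$
The vector $b^B(\theta)$ vanishes on $G$. We abbreviate $z^B=z^{B,0}$ and $b^B=b^B(0)$, so that $b^B_j=\gamma_j(\sum_{k\ge0}p_{jk}z^B_k-z^B_j)$.

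The traffic equation gives $h^B(\theta)=\sum_{j\in B}(1-e^{\theta_j})b_j^B(\theta)$. Hence
\begin{equation}\label{taylor}
h^B(\theta)=-\theta\cdot b^B+\tfrac12\theta\cdot\Sigma^B\theta+O(|\theta|^3),
\end{equation}
where $\Sigma^B$ is the Hessian at zero. Explicitly,
$$\theta\cdot\Sigma^B\theta=\sum_{j\in B}\Big(\frac{\lambda_j^B}{\rho_j}+\gamma_jp^B_{j0}\Big)\theta_j^2+\sum_{j,k\in B}\frac{\gamma_jp^B_{jk}}{\rho_k}(\theta_k-\theta_j)^2 .$$
Here $\lambda_j^B$ is the rate of customers whose first station in $B$ is $j$. The number $p^B_{jk}$ is the probability that the next station in $B$ after $j$ is $k$, with $k=0$ if there is none. Since every customer leaves, $\Sigma^B$ is positive definite on $\mathbb R^B$.

Call $B$ \emph{closed} if $\rho_iz_i^B<1$ for all $i\in G$. The sets $\emptyset$ and $[K]$ are closed.

\begin{lemma}\label{closed}
Let $B$ and $B'$ be closed.

(i) If $b_j^B<0$, then $B\setminus\{j\}$ is closed.

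(ii) The set $B\cap B'$ is closed, and $z^B\le z^{B'}$ if $B\subset B'$.

(iii) There is a linear form $\varphi_G(y)$ with positive coefficients in the variables $y_i$, $i\in G$, such that $\varphi_G(b^{B'})<0$ whenever $B\subsetneq B'$.
\end{lemma}

\begin{proof}
We use the maximum principle: if $w$ vanishes on a set of stations and $w\ge Pw$ outside it, then $w\ge0$.

For (i), apply it to $w=z^B-z^{B\setminus\{j\}}$ and note that $w_j>(Pw)_j\ge0$.

For (ii), the vector $w=\min(z^B,z^{B'})$ equals $1/\rho$ on $B\cap B'$. At any other station $w_i<1/\rho_i$, and therefore $w_i\ge p_{i0}+(Pw)_i$. Hence $z^{B\cap B'}\le w$, which gives both claims.

For (iii), the vector $w=z^{B'}-z^B\ge0$ is nonzero and vanishes on $B$. On $G$ we have $b_i^{B'}=-\gamma_i((I-P_{GG})w)_i$. So the sum of the coordinates of $(I-P_{GG})^{-1}(y_i/\gamma_i)_{i\in G}$ is a suitable form.
\end{proof}

For $x\in\mathbb R_+^K$ define a path $q^x$ as follows. Start at $x$ with $B=[K]$. Move with velocity $b^B$ until some coordinate $j$ with $b^B_j<0$ is zero, which may happen at once. Remove $j$ from $B$ and repeat. By Lemma~\ref{closed} the sets stay closed, and the path reaches the origin in time $O(|x|)$. Let $\tau_j(x)$ be the time at which $j$ is removed, and let $B^x(s)=\{j:\tau_j(x)>s\}$.

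This is the fluid path of the time-reversed averaged network, in which station $i$ has throughput $\gamma_iz_i^B$.

More generally, a \emph{schedule} $\BB$ is a family of closed sets $B(s)=\{j:\tau_j>s\}$, $s\ge0$, with finite $\tau_j\ge0$. Its starting point is $x[\BB]=-\int_0^\infty b^{B(s)}ds$.

\begin{lemma}\label{lip}
There is a constant $C$ such that $|\tau_j-\tau_j(x)|\le C|x-x[\BB]|$ for all $j$, all schedules $\BB$ and all $x\in\mathbb R_+^K$.
\end{lemma}

In particular, $\tau_j(x)$ does not depend on how ties are broken and is Lipschitz in $x$.

\begin{proof}
Put $d=|x-x[\BB]|$ and $q(s)=-\int_s^\infty b^{B(t)}dt$. The function $q_j$ vanishes after $\tau_j$, and it is concave before $\tau_j$ by Lemma~\ref{closed}(ii). So $q_j\ge\min(q_j(0),0)\ge-d$.

Let $Y_j(s)=\int_0^s(1/\rho_j-z_j^{B(t)})dt$, define $Y^x$ likewise, and put $Z=Y(s)-Y^x(s)$. Then
$$q_j(s)-q^x_j(s)=x_j[\BB]-x_j+\gamma_j(Z-PZ)_j .$$
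If $Z_j>0$, then $q_j(s)=0$ and the left side is at most $0$. If $Z_j<0$, then $q_j^x(s)=0$ and the left side is at least $-d$. Thus $|Z_j|\le\sum_kp_{jk}|Z_k|+Cd$, whence $|Z|\le Cd$. It remains to note that $Y_j$ vanishes up to $\tau_j$ and then grows at a rate bounded away from zero, and that the same holds for $Y_j^x$ and $\tau_j(x)$.
\end{proof}

Let $W$ be a centred Wiener process with independent components of variances $D_j/\alpha_j^2$. Define
$$\Xi(x)=\int_0^\infty\dot q^x(s)\cdot dW(s),\qquad \Sigma(x)=\int_0^\infty\Sigma^{B^x(s)}ds .$$

A point $\xi\in(0,\infty)^K$ is \emph{regular} if the times $\tau_j(\xi)$ are distinct. Regular points form an open cone. Any other point of $(0,\infty)^K$ is a combination of fewer than $K$ vectors $b^B$, so these points lie in finitely many hyperplanes.

For regular $\xi$ the matrix $\Sigma(\xi)$ is positive definite, and $\dot q^\xi$ has $K$ successive jumps $g_1,\dots,g_K$. They form a basis, because $g_k$ vanishes at the first $k-1$ stations removed and is positive at the $k$th.

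\section{Main results}

Put $\psi_n=n^{1/3}(\log n)^{2/3}$.

\begin{theorem}\label{T1}
In every environment satisfying \eqref{lln},
$$\pi^\chi(x)=e^{o(|x|)}\prod_j\rho_j^{x_j},\qquad |x|\to\infty .$$
\end{theorem}

\begin{theorem}\label{T2}
Consider a renewal environment with $\EE u_j^p+\EE v_j^p<\infty$ for all $j$ and some $p>2$. It can be coupled with $W$ so that
$$\max_{|x|\le n}|F(x)-\Xi(x)|=O(\psi_n)+o(n^{1/p})\quad\text{a.s.}$$
Thus $F$ admits a $p$-strong approximation by $\Xi$ if $p<3$, and an $r$-strong approximation for every $r<3$ if $p\ge3$.
\end{theorem}

In particular, if $x_n/n\to\xi$, then $F(x_n)/\sqrt n$ is asymptotically normal with mean zero and variance $\sum_jD_j\alpha_j^{-2}\int_0^\infty(\dot q_j^\xi)^2ds$. The next theorem identifies the error and shows that the exponent $3$ cannot be reached.

\begin{theorem}\label{T3}
Let $p\ge3$ in Theorem~\ref{T2}.

(a) Let $\mathcal C$ be a compact set of regular points. Under the same coupling, almost surely and uniformly in $x\in n\mathcal C\cap\mathbb Z^K$,
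$$F(x)=\max_{y\in\mathbb R_+^K}\Big\{\Xi(y)-\tfrac12(y-x)\cdot\Sigma(x)^{-1}(y-x)\Big\}+o(n^{1/3}).$$

(b) Let $\xi$ be regular and $x_n=\lfloor n\xi\rfloor$. Then $n^{-1/3}(F(x_n)-\Xi(x_n))$ converges in law to
$$\max_{t\in\mathbb R^K}\Big\{\sum_k\sigma_k\beta_k(t_k)-\frac12\sum_{k,l}t_kt_l\,g_k\cdot\Sigma(\xi)^{-1}g_l\Big\},\qquad\sigma_k^2=\sum_j\frac{D_j}{\alpha_j^2}\,g_{kj}^2,$$
where the $\beta_k$ are independent standard two-sided Brownian motions.

(c) Suppose that some $D_j>0$. There is $c>0$ such that, under every coupling of $F$ and $\Xi$,
$$\liminf_{n\to\infty}\psi_n^{-1}\max_{|x|\le n}|F(x)-\Xi(x)|\ge c\quad\text{a.s.}$$
\end{theorem}

For $K=1$ the limit in (b) is a multiple of $\max_t(\beta(t)-t^2)$, whose law is known in terms of Airy functions \cite{groeneboom,janson}. The intuition behind the cube root is as follows. A large queue may start to build up $t$ time units off schedule. This lowers the log-probability by order $t^2/n$, while a better stretch of the environment raises it by order $\sqrt t$.

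\subsection{Reduction to a fixed environment}

We call $s$ the \emph{age} of the moment $-s$. Put $X(s)=Q(-s)$, taken right-continuous in $s$, and
$$\Delta_j(s)=\int_{-s}^0\Big(\frac{\chi_j(t)}{\alpha_j}-1\Big)dt,\quad J[\BB]=\int_0^\infty b^{B(s)}\cdot d\Delta(s),\quad J(x)=\int_0^\infty\dot q^x\cdot d\Delta .$$

\begin{proposition}\label{main}
Suppose that, for a constant $C_0$ and a nondecreasing function $\delta(t)=o(t)$,
\begin{equation}\label{env}
|\Delta(s)-\Delta(s')|\le\delta(t)+C_0\sqrt{|s-s'|\log t},\qquad s,s'\le t,\ t\ge3 .
\end{equation}
There is a constant $\Lambda$ such that the following holds with $m=\delta(2\Lambda n)+n^{1/4}\log n$.

(a) Uniformly in $|x|\le n$, $F(x)=J(x)+O(m+\psi_n)$.

(b) Let $m\le n^{1/3}$ for large $n$, and let $\mathcal C$ be a compact set of regular points in the unit ball. Then, uniformly in $x\in n\mathcal C\cap\mathbb Z^K$,
$$F(x)=\max_{|y-x|\le n^{2/3}\log n}\Big\{J(y)-\tfrac12(y-x)\cdot\Sigma(x)^{-1}(y-x)\Big\}+O(m).$$
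\end{proposition}

\begin{proof}[Proof of Theorem~\ref{T1}]
Take $C_0=0$ and $\delta(t)=2\sup_{s\le t}|\Delta(s)|$. Both $m$ and $\max_{|x|\le n}|J(x)|$ are $o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We use Theorem 1 of \cite{BS}. It concerns a cumulative process whose cycle length and maximal increment over a cycle have finite moments of order $p>2$. After centring, such a process can be coupled with a Wiener process of the same asymptotic variance, with error $o(t^{1/p})$ a.s.

Apply this to the ON time of each server, read backwards. The first incomplete cycle contributes a bounded error. We get $\sup_{s\le t}|\Delta(s)-W(s)|=o(t^{1/p})$ a.s. By Gaussian tail bounds and the Borel--Cantelli lemma, a.s.\ for large $t$,
\begin{equation}\label{mod}
|W(s)-W(s')|\le C\sqrt{(|s-s'|+1)\log t},\qquad s,s'\le t .
\end{equation}
So \eqref{env} holds with $\delta(t)=o(t^{1/p})$. Since $\dot q^x$ has at most $K$ jumps, $J-\Xi=o(n^{1/p})$ uniformly on $|x|\le2n$. Now use Proposition~\ref{main}(a).
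\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
(a) By rescaling we may assume that $\mathcal C$ lies in the unit ball. Lemma~\ref{lip} and \eqref{mod} give
$$|\Xi(y)-\Xi(x)|\le C\sqrt{(|y-x|+1)\log(n+|y|)},$$
while the quadratic term is at least $c|y-x|^2/n$. So the maximum is attained at $|y-x|\le n^{2/3}\log n$, and Proposition~\ref{main}(b) applies with $m=o(n^{1/3})$.

(b) Near the ray through $\xi$ the order of removal is constant. If $T_1<\dots<T_K$ are the removal times of such a point $y$, then
\begin{equation}\label{lin}
y=\sum_kT_kg_k,\qquad\Xi(y)=-\sum_kg_k\cdot W(T_k).
\end{equation}
Substitute $y=x_n+n^{2/3}\sum_kt_kg_k$ in (a). For $|t|=O(\log n)$ the $T_k$ vary in disjoint intervals. Hence $n^{-1/3}(\Xi(y)-\Xi(x_n))$, as a process in $t$, has the law of $\sum_k\sigma_k\beta_k(t_k)$. Since $\Sigma(x_n)/n\to\Sigma(\xi)$ and Brownian motion grows sublinearly, the maxima converge in law.

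(c) Let $\mathcal C$ be a small closed ball around a regular point $\xi$ with $|\xi|<1/2$. By \eqref{lin}, $\Sigma(x)$ is linear on $n\mathcal C$, and it is at least $cnI$ there. So for $|y|\le2n$ the quadratic term in (a) has second derivatives $O(1/n)$ in $x$. Use the maximiser for $x$ also at $x\pm w$. This gives, a.s.\ and uniformly over lattice points $x,x\pm w\in n\mathcal C$,
\begin{equation}\label{convex}
F(x+w)+F(x-w)-2F(x)\ge-C|w|^2/n-o(n^{1/3}).
\end{equation}
This is a property of $F$ alone, so it holds under every coupling.

Take $r=an^{2/3}(\log n)^{1/3}$, $w=\lfloor r\xi\rfloor$ and the points $x=\lfloor n\xi\rfloor+2iw$, $1\le i\le n^{1/4}$. By \eqref{lin}, the corresponding second differences of $\Xi$ involve disjoint time intervals. They are therefore independent centred Gaussian variables. Their variances are at least $cr$, because the $g_k$ form a basis and some $D_j>0$.

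By the Borel--Cantelli lemma, a.s.\ for large $n$ one of them is below $-c\sqrt{r\log n}$. Comparison with \eqref{convex} gives
$$4\max_{|x|\le n}|F(x)-\Xi(x)|\ge\big(c\sqrt a-Ca^2-o(1)\big)\psi_n .$$
It remains to choose $a$ small.
\end{proof}

\subsection{Auxiliary estimates}

The rest of the paper proves Proposition~\ref{main}. The environment is fixed, we write $\PP$ for $\PP^\chi$, and $n$ is large. The constants $c,C$ depend only on the network, on $C_0$ and, in part (b), on $\mathcal C$. They do not depend on $\Lambda$ or on the parameter $\varepsilon$ below, although the threshold for $n$ may.

By \eqref{env}, for every fixed $a>0$,
\begin{align}
|\Delta(s)-\Delta(s')|&\le m+C\sqrt{|s-s'|\log n},&&s,s'\le2\Lambda n,\label{E1}\\
|\Delta(s)-\Delta(s')|&\le2m+a|s-s'|,&&s\le\Lambda n,\ s'\ge0 .\label{E2}
\end{align}
We take $\Lambda$ so large that $q^x$ reaches zero before time $\Lambda n$ whenever $|x|\le2n$. For such $x$ and any schedule ending by $\Lambda n$, Lemma~\ref{lip} and \eqref{E1} give
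\begin{equation}\label{Jmod}
|J[\BB]-J(x)|\le C\big(m+\sqrt{|x-x[\BB]|\log n}\big).
\end{equation}

We use two standard facts. First, a compensated jump martingale $M$ with bounded jumps and bounded intensity satisfies
\begin{equation}\label{mart}
\EE\exp\big(a\sup_{t\le\ell}|M(t)-M(0)|\big)\le Ce^{Ca^2\ell},\qquad0\le a\le1 .
\end{equation}

Second, let $R=I-\widehat P^\top$, where $\widehat P$ is substochastic with spectral radius less than one. Every c\`adl\`ag path $w$ with $w(0)\ge0$ has a unique \emph{regulator}: a nondecreasing path $Y$ with $Y(0)=0$, $w+RY\ge0$ and $\int(w+RY)_i\,dY_i=0$ for all $i$. It is the least nondecreasing path starting from zero with $w+RY\ge0$. It is also a Lipschitz function of $w$ in the uniform norm, with a constant independent of the time horizon. See \cite{HR} and \cite[Section 7.2]{CY}.

Call $\theta$ \emph{small} if $|\theta|\le n^{-3/10}$. For closed $B$ and $z=z^{B,\theta}$, let $\PP^{B,\theta}$ be obtained by multiplying the intensity of each jump $u$ by $z^u=\prod_iz_i^{u_i}$. On the interval of ages $[s,s+\ell]$, for a given initial state $X(s+\ell)$,
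\begin{equation}\label{LR}
\frac{d\PP}{d\PP^{B,\theta}}=z^{X(s+\ell)-X(s)}\exp\Big\{\ell h^B(\theta)+b^B(\theta)\cdot\big(\Delta(s+\ell)-\Delta(s)-\mathcal I\big)\Big\}.
\end{equation}
Here $\mathcal I_j=\alpha_j^{-1}\int\chi_j\mathbf 1\{Q_j=0\}\,dt$, the integral being taken over that interval.

The \emph{free} version of $\PP^{B,\theta}$ is the one in which the stations of $B$ never idle, so that their coordinates range over $\mathbb Z$. Its $G$-part is an autonomous network with routing probabilities $\widehat p_{ik}=p_{ik}z_k/z_i$.

For $z=z^B$, the mean drifts due to arrivals and to server $i$ are
$$A_0=\sum_i\lambda_iz_ie_i,\qquad A_i=\nu_i\sum_{k\ge0}p_{ik}\frac{z_k}{z_i}(e_k-e_i).$$
The traffic equation gives
\begin{equation}\label{drift}
A_0+\sum_i\rho_iz_iA_i=-b^B .
\end{equation}
Since $b^B$ vanishes on $G$, the averaged loads of the $G$-part are $\rho_iz_i^B+O(|\theta|)$. For small $\theta$ they stay bounded away from one.

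\begin{lemma}\label{tail}
Let $B$ be closed and $\theta$ small. Start the $G$-part of the free network empty at any time. Then at every later moment $t\in[-\Lambda n,0]$, the probability that $|Q_G(t)|\ge Cm+r$ is at most $Ce^{-cr}$. The case $B=\emptyset$ is the original network.
\end{lemma}

\begin{proof}
We use a comparison in the style of Kella and Whitt \cite{KW}. Count time from the start and write $Q_G(t)=Z(t)+\beta t+RY(t)$. Here $Y$ is the regulator, and $Z$ is a martingale plus a linear function of the increment of $\Delta$. The load condition gives $R^{-1}\beta\le-c\mathbf 1$.

Choose $a>0$ with $R^{-1}(\beta+a\mathbf 1)\le0$, and put
$$Q_i^+(t)=\sup_{t'\le t}\big(Z_i(t)-Z_i(t')-a(t-t')\big)=Z_i(t)-at+Y_i^+(t).$$
Then $Q^+=Z+\beta t+RY'$, where $Y'=R^{-1}(Y^+-(\beta+a\mathbf 1)t)$ is nondecreasing. By minimality $Y\le Y'$. So $R^{-1}Q_G\le R^{-1}Q^+$, and $|Q_G|\le C|Q^+|$. To bound $Q^+$, use \eqref{E2}, \eqref{mart} and a union bound over $\lceil t-t'\rceil$.
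\end{proof}

\begin{lemma}\label{connect}
If $r\ge Cm$, $s+r\le\Lambda n$ and $|y-y'|\le r$, then
$$\PP(X(s)=y'\mid X(s+r)=y)\ge e^{-Cr}.$$
\end{lemma}

\begin{proof}
Every station can be reached from outside and has a route to the exit. Move $|y_j-y_j'|$ customers in or out along such a route, one edge at a time. This turns $y$ into $y'$ in at most $K^2$ batches, each consisting of at most $r$ identical jumps.

Give each batch a time slot of length $r/K^2$. By \eqref{E2}, the mean number of rings of its clock in that slot lies between $cr$ and $Cr$. So with probability at least $e^{-Cr}$ these clocks ring exactly as often as required and no other ring occurs.
\end{proof}

\begin{lemma}\label{phase}
Let $B$ be closed and $s+\ell\le\Lambda n$. Start the network from $y$ at time $t_0=-s-\ell$. Let $\mathcal A$ be an event determined by the path on $[t_0,-s]$. Suppose that on $\mathcal A$ the final state is $y'$, the stations with $b_j^B<0$ are never empty, and
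$$\sup_{t\le\ell}|Q(t_0+t)-y+tb^B|\ge d .$$
Then, for $0\le a\le c$,
$$\log\PP(\mathcal A)-(y-y')\cdot\log z^B\le b^B\cdot(\Delta(s+\ell)-\Delta(s))-ad+C(a|y_G|+a^2\ell+m).$$
\end{lemma}

\begin{proof}
Work under $\PP^{B,0}$, and let $\mathcal I(t)$ be the idleness accumulated on $[t_0,t_0+t]$. By \eqref{drift},
$$Q(t_0+t)-y+tb^B=Z(t)-\sum_iA_i\big(\mathcal I_i(t)-(1-\rho_iz_i^B)t\big),$$
where $Z$ is a martingale plus a linear function of the increment of $\Delta$.

Let $S=\{i:b_i^B=0\}$, so that $G\subset S$. Then $(\nu_i\mathcal I_i)_{i\in S}$ is the regulator for the coordinates in $S$, with $\widehat p_{ik}=p_{ik}z^B_k/z^B_i$. Remove $y_G$, $Z$ and the terms $\mathcal I_i$, $i\notin S$, from its driving path. The reflected path then becomes constant, and the regulator becomes $\nu_i(1-\rho_iz_i^B)t$. By the Lipschitz property, on $\mathcal A$,
$$d\le C\Big(|y_G|+\sup_{t\le\ell}|Z(t)|+\sum_{i\notin S}\mathcal I_i(\ell)\Big).$$
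On $\mathcal A$ we also have $b^B\cdot\mathcal I(\ell)\ge c\sum_{i\notin S}\mathcal I_i(\ell)$. So for $a\le c$,
$$-b^B\cdot\mathcal I(\ell)\le-ad+Ca\big(|y_G|+\sup_{t\le\ell}|Z(t)|\big).$$
Insert this in \eqref{LR} with $\theta=0$. Then use \eqref{mart}, \eqref{E1} and $a\sqrt{\ell\log n}\le a^2\ell+m$.
\end{proof}

\subsection{Upper bounds in Proposition~\ref{main}}

\paragraph{Step 1: cutting the path into phases.}
Let $L=m/\varepsilon$, where the small constant $\varepsilon$ is chosen below. For closed $B$ put
$$U_B(y)=-\sum_iy_i\log(\rho_iz_i^B),\qquad V_B(y)=U_B(y)-L\eta^{|B|},$$
where $\eta\in(0,1)$ and $|B|$ is the cardinality of $B$. Note that $c|y_G|\le U_B(y)\le C|y_G|$. Let $\kappa=\eta^K$. Say that $B$ \emph{fits} $y$ if $V_B(y)\le V_{B'}(y)+\kappa L$ for all closed $B'$.

We claim that for a small $\eta$, depending only on the network,
\begin{equation}\label{fit}
B\text{ fits }y\quad\Longrightarrow\quad|y_G|\le CL,\ \text{ and }y_j>0\text{ whenever }b_j^B<0 .
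\end{equation}
Indeed, taking $B'=[K]$ gives $U_B(y)\le L\eta^{|B|}$. Suppose that $b_j^B<0$ and $y_j=0$. Then $B'=B\setminus\{j\}$ is closed, and for small $\eta$
$$V_{B'}(y)\le L\eta^{|B|}(C-1/\eta)<-2L\eta^{|B|}\le V_B(y)-\kappa L,$$
which is a contradiction.

Fix $|x|\le n$. We may discard the paths with $|X(\Lambda n)|>Cn$ or $\sup_{s\le\Lambda n}|X(s)|>n^2$. By Lemma~\ref{tail} and the Poisson tail bound, their probability is at most $\pi(x)e^{-n}$. This is negligible because $J(x)=o(n)$.

Cut each remaining path with $X(0)=x$ as follows. Put $s_0=0$. Given $s_{k-1}$, let $y_k'=X(s_{k-1})$ and let $B_k$ minimise $V_B(y_k')$, ties being broken by a fixed rule. If $B_k=\emptyset$, stop and call the path \emph{complete}. Otherwise phase $k$ lasts until the first age $s_k$ at which $B_k$ does not fit $X$. If age $\Lambda n$ comes first, end the phase there, stop, and call the path \emph{incomplete}.

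Let $N$ be the number of phases. Put $y_0=x$ and
$$y_k=X(s_k-),\qquad\ell_k=s_k-s_{k-1},\qquad\Delta^k=\Delta(s_k)-\Delta(s_{k-1}).$$
Let $d_k$ be the integer part of the supremum in Lemma~\ref{phase} for phase $k$. Then $r_k=y_k-y_k'-\ell_kb^{B_k}$ satisfies $|r_k|\le d_k+1$, and $|y_{k+1}'-y_k|\le2$.

The list $(s_k,B_k,y_k,y_k',d_k)_{k\le N}$ is the \emph{record} of the path. We equip records with Lebesgue measure in the switching ages and counting measure in the other entries. Records with $N$ phases have total measure at most $n^{CN}$. Since $L\ge n^{1/4}$,
\begin{equation}\label{entropy}
\text{the integral of }e^{-\kappa LN/2}\text{ over all records is at most }2 .
\end{equation}

Let $P_k$ be the probability that the network, started from $y_k$ at age $s_k$, behaves during phase $k$ as the record prescribes. The jump intensities are bounded. So, by the Markov property, the density $\mathfrak p$ of a record is at most $C^N\prod_kP_k$.

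Put $\omega_k=\log P_k-(y_k-y_k')\cdot\log z^{B_k}$. We have $y\cdot\log z^B=-y\cdot\log\rho-U_B(y)$, and at every switch
$$U_{B_{k+1}}(y'_{k+1})-U_{B_k}(y'_{k+1})<-\kappa L+L(\eta^{|B_{k+1}|}-\eta^{|B_k|}).$$
Summation by parts therefore gives
\begin{equation}\label{master}
\log\frac{\mathfrak p}{\pi(x)}\le C(L+|y_N|+N)-\kappa LN+\sum_k\omega_k .
\end{equation}
By Lemma~\ref{phase} and \eqref{fit},
\begin{equation}\label{omega}
\omega_k\le b^{B_k}\cdot\Delta^k-ad_k+Ca^2\ell_k+Cm,\qquad0\le a\le\varepsilon .
\end{equation}
We take $\varepsilon$ so small that the terms $CNm=C\varepsilon LN$ below add up to at most $\kappa LN/2$.

\paragraph{Step 2: incomplete paths.}
Here $\sum_k\ell_k=\Lambda n$ and $|y_N|\le Cn$. Apply the form $\varphi_{[K]}$ of Lemma~\ref{closed}(iii) to $y_N\ge0$. This gives $\sum_kd_k\ge c\Lambda n-Cn-CN$. Now use \eqref{omega} with $a=\varepsilon$ and \eqref{E2} with $a=\varepsilon^2$:
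$$\log\frac{\mathfrak p}{\pi(x)}\le Cn-(c\varepsilon-C\varepsilon^2)\Lambda n-\kappa LN/2 .$$
With $\varepsilon$ small and then $\Lambda$ large, \eqref{entropy} shows that these paths contribute at most $\pi(x)e^{-n}$.

\paragraph{Step 3: extracting a schedule.}
For a complete path $|y_N|\le CL$. The closed sets $\widetilde B_k=B_1\cap\dots\cap B_k$ on $[s_{k-1},s_k)$, followed by $\emptyset$, form a schedule $\BB$. Call phase $k$ \emph{good} if $B_k=\widetilde B_k$, and \emph{bad} otherwise. Put $d_{\rm bad}=\sum_{\rm bad}d_k$. We claim that
\begin{equation}\label{bad}
\sum_{\rm bad}\ell_k\le C(NL+d_{\rm bad}).
\end{equation}

Split the bad phases into maximal runs $i,\dots,i'$ on which $\widetilde B_k$ is constant. Let $\widetilde G$ be the complement of this constant set. By Lemma~\ref{closed}(iii),
$$\sum_{k=i}^{i'}\ell_k+|(y_{i'})_{\widetilde G}|\le C|(y_i')_{\widetilde G}|+C\sum_{k=i}^{i'}(d_k+1).$$
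Phase $1$ is good, so $i>1$, and $\widetilde G$ is the union of the complements of $B_i$ and $\widetilde B_{i-1}$. Outside $B_i$, the vector $y_i'$ is at most $CL$ by \eqref{fit}. The same holds outside $\widetilde B_{i-1}$ if phase $i-1$ is good. If that phase is bad, it ends a run with a strictly smaller $\widetilde G$, and we use the last inequality for that run. At most $K$ runs can follow one another in this way, which proves \eqref{bad}.

Put $E=(N+1)L+\sum_kd_k$. Summing the displacements over the phases and using \eqref{bad}, we get
\begin{equation}\label{mismatch}
x-x[\BB]=-\sum_{\rm good}r_k+O\big((N+1)L+d_{\rm bad}\big)=O(E).
\end{equation}
The same summation and Lemma~\ref{lip} give
\begin{equation}\label{tube}
\sup_{s<s_N}|X(s)-q^x(s)|\le CE .
\end{equation}

In the bad phases use \eqref{omega} with $a=\varepsilon$. By \eqref{E2}, replacing $b^{B_k}\cdot\Delta^k$ with $b^{\widetilde B_k}\cdot\Delta^k$ costs at most $C(m+\varepsilon^2\ell_k)$. So, by \eqref{bad} and for small $\varepsilon$,
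\begin{equation}\label{badsum}
\sum_{\rm bad}\omega_k\le\sum_{\rm bad}b^{\widetilde B_k}\cdot\Delta^k-\frac\varepsilon2d_{\rm bad}+CNm .
\end{equation}

\paragraph{Step 4: the upper bound in (a).}
In the good phases use \eqref{omega} with a common $a\le\varepsilon/2$. Together with \eqref{master} and \eqref{badsum}, this gives
$$\log\frac{\mathfrak p}{\pi(x)}\le J[\BB]+CL-aE+Ca^2\Lambda n-\kappa LN/2 .$$
Optimise in $a$, and use \eqref{Jmod} and \eqref{mismatch}. With $c'=c'(\varepsilon,\Lambda)>0$ we obtain
\begin{equation}\label{final}
\log\frac{\mathfrak p}{\pi(x)}\le J(x)+CL+C\sqrt{E\log n}-c'\min(E,E^2/n)-\kappa LN/2 .
\end{equation}
The two terms containing $E$ add up to at most $O(\psi_n)$. By \eqref{entropy}, $F(x)\le J(x)+O(m+\psi_n)$.

\paragraph{Step 5: the upper bound in (b).}
By \eqref{final}, records with $E>n^{2/3}\sqrt{\log n}$ contribute at most $\pi(x)e^{J(x)+O(m)}$. This is within the required bound.

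For any other complete record put $y=x[\BB]$. Then $|y-x|\le n^{2/3}\log n$, so $y\ge0$. By Lemma~\ref{lip}, $\BB$ is the schedule of $q^y$. The vector $\theta=\Sigma(x)^{-1}(x-y)$ is $O(n^{-1/3}\log n)$, and hence small.

The removal times of $x\in n\mathcal C$ are at least $cn$ apart, so $\BB$ runs through the same sets as $B^x$. Consider a good phase. Stations with $b_j^{B_k}<0$ are never empty in it, by \eqref{fit}. A station $j\in B_k$ with $b_j^{B_k}=0$ is not the next one to be removed. So $q_j^x\ge cn$ during the phase, and this station is never empty either, by \eqref{tube}. For the remaining $j\in B_k$ we have $b_j^{B_k}(\theta)>0$.

Thus $b^{B_k}(\theta)\cdot\mathcal I\ge0$. Formula \eqref{LR}, together with \eqref{taylor}, \eqref{E1} and \eqref{fit}, now gives for every good phase
$$\omega_k\le b^{B_k}\cdot\Delta^k+\theta\cdot r_k+\tfrac12\ell_k\,\theta\cdot\Sigma^{B_k}\theta+Cm .$$
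Add these bounds to \eqref{badsum}, and use \eqref{mismatch} and $\sum_{\rm good}\ell_k\Sigma^{B_k}\le\Sigma(y)$. The term $C|\theta|d_{\rm bad}$ is absorbed by \eqref{badsum}, and we get
$$\log\frac{\mathfrak p}{\pi(x)}\le J(y)-\theta\cdot(x-y)+\tfrac12\theta\cdot\Sigma(y)\theta+CL-\kappa LN/2 .$$
Replacing $\Sigma(y)$ with $\Sigma(x)$ costs $O(\log^3n)$. The terms containing $\theta$ then equal $-\frac12(y-x)\cdot\Sigma(x)^{-1}(y-x)$, and \eqref{entropy} completes the upper bound.

\subsection{Lower bounds in Proposition~\ref{main}}

Put $f(s,y)=\log(\PP(X(s)=y)/\pi(y))$ and $\vartheta=(n^{-1}\log n)^{1/3}$. The next lemma removes one station.

\begin{lemma}\label{step}
There is a constant $C_1$ with the following property. Let $B\ne\emptyset$ be closed, let $\theta$ be small, and let $H\ge C_1m$ be an integer. Let $w\in\mathbb Z_+^K$ satisfy $|w_G|\le H$ and $s+C_1(|w|+H)\le\Lambda n$. Then there are $\ell\le C_1(|w|+H)$, $j\in B$ and $y\in\mathbb Z_+^K$ such that $y_j+|y_G|\le C_1m$ and
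\begin{gather*}
|y-w-\ell(b^B-\Sigma^B\theta)|\le C(H+\sqrt{\ell\log n}),\\
f(s,w)\ge f(s+\ell,y)+b^B\cdot(\Delta(s+\ell)-\Delta(s))-\tfrac12\ell\,\theta\cdot\Sigma^B\theta-CH .
\end{gather*}
If in addition $\Sigma^B\theta=-\vartheta$ on $B$ and $H\ge C_1(m+\psi_n)$, then $b_j^B<0$.
\end{lemma}

\begin{proof}
Let $s'=s+(K+2)H$. Run the free version of $\PP^{B,\theta}$, with its $G$-part empty at age $\Lambda n$. The increments of the $B$-part do not depend on its position. We translate the $B$-part so that it equals $w_B+H\mathbf 1$ at age $s'$. Call the resulting path, indexed by age, $\widehat X$.

For the untilted free network, the sum over the jumps $u$ of the intensity times $(z^{B,\theta})^u-1$ equals
$$h^B(\theta)+\sum_ib_i^B(\theta)(\chi_i(t)/\alpha_i-1)$$
in every state. Differentiate this identity in $\theta$. It shows that the linear function $\nabla_\theta(y\cdot\log z^{B,\theta})=y_B+O(|y_G|)$ has, in the tilted free network, drift $\nabla h^B(\theta)$ plus a linear function of $\chi/\alpha-1$.

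Now apply Lemma~\ref{tail}, \eqref{mart} and \eqref{E1}, with a union bound over unit intervals. With probability at least $1/2$, each unit interval contains fewer than $m/2$ jumps and, for all $0\le t\le\Lambda n-s'$,
\begin{equation}\label{typical}
\begin{gathered}
|\widehat X_G(s'+t)|\le Cm,\\
|\widehat X(s'+t)-\widehat X(s')-t(b^B-\Sigma^B\theta)|\le C(m+\sqrt{t\log n}).
\end{gathered}
\end{equation}
Here we used $-\nabla h^B(\theta)=b^B-\Sigma^B\theta+O(|\theta|^2)$ and $t|\theta|^2\le\sqrt t$.

On this event let $\ell'$ be the first integer $t$ such that $\widehat X_j(s'+t)\le m$ for some $j\in B$. Since $\varphi_{[K]}(b^B)<0$, we have $\ell'\le C(|w|+H)$. The coordinates in $B$ stay positive on $[s',s'+\ell']$.

The triple $(\ell',\widehat X(s'+\ell'),\widehat X(s'))$ takes at most $n^C$ values on this event. Fix a value $(\ell',y,y')$ that it takes there with probability at least $n^{-C}$. By the Markov property and translation invariance,
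$$\PP^{B,\theta}\big(X(s')=y',\ \text{no station of $B$ is ever empty}\ \big|\ X(s'+\ell')=y\big)\ge n^{-C}.$$
Formula \eqref{LR} now gives
$$f(s',y')\ge f(s'+\ell',y)+\theta\cdot(y-y')+\ell'h^B(\theta)+b^B\cdot(\Delta(s'+\ell')-\Delta(s'))-Cm .$$
By \eqref{taylor} and \eqref{typical},
$$\theta\cdot(y-y')+\ell'h^B(\theta)=-\tfrac12\ell'\,\theta\cdot\Sigma^B\theta+O(m).$$
Lemma~\ref{connect} gives $f(s,w)\ge f(s',y')-CH$. Since $\Delta$ is Lipschitz, the two displayed claims follow with $\ell=\ell'+(K+2)H$.

Finally, $C(m+\sqrt{t\log n})\le\vartheta t+C'(m+\psi_n)$ for a constant $C'$. Under the additional assumptions, \eqref{typical} therefore keeps every coordinate $i\in B$ with $b_i^B\ge0$ above $m$.
\end{proof}

Start from $s=0$, $w=x$ and $B=[K]$. Apply Lemma~\ref{step} $K$ times, each time replacing $(s,w,B)$ with $(s+\ell,y,B\setminus\{j\})$. We check below that $b_j^B<0$ at each step, so the sets remain closed. With $H=o(n)$ the total duration is at most $Cn$, which is admissible for large $\Lambda$.

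The final state has norm at most $Cm$, so $f\ge-Cm$ there by Lemmas~\ref{tail} and~\ref{connect}. Let $B_k$, $\ell_k$ and $\theta_k$ be the set, duration and tilt of step $k$. The sets and durations form a schedule $\BB$, and
\begin{equation}\label{lower}
\begin{gathered}
x-x[\BB]=\sum_k\ell_k\Sigma^{B_k}\theta_k+O(H+\sqrt{n\log n}),\\
F(x)\ge J[\BB]-\frac12\sum_k\ell_k\,\theta_k\cdot\Sigma^{B_k}\theta_k-CH .
\end{gathered}
\end{equation}

\paragraph{Part (a).}
Take $H=\lceil C_1(m+\psi_n)\rceil$. Let $\theta_k$ be supported on $B_k$, with $\Sigma^{B_k}\theta_k=-\vartheta$ there. Then $|\theta_k|\le C\vartheta$, and $b_j^B<0$ at each step by Lemma~\ref{step}. We have $|x-x[\BB]|\le C(n\vartheta+m)$ and $n\vartheta^2=\sqrt{n\vartheta\log n}=\psi_n$. So \eqref{lower} and \eqref{Jmod} give $F(x)\ge J(x)-C(m+\psi_n)$.

\paragraph{Part (b).}
Fix $y$ with $|y-x|\le n^{2/3}\log n$. Take $H=\lceil C_1m\rceil$ and $\theta_k=\theta=\Sigma(x)^{-1}(x-y)$ at every step.

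Each step has displacement $\ell_kb^{B_k}+o(n)$. It ends in the orthant, with one more coordinate of size $o(n)$. Since $x\in n\mathcal C$, induction on $k$ shows that step $k$ ends within $o(n)$ of the $k$th corner of $q^x$ and removes the same station as $q^x$ does. In particular $b_j^B<0$ at each step.

By \eqref{lower}, $|x-x[\BB]|=O(n^{2/3}\log n)$. Lemma~\ref{lip} then gives
$$\sum_k\ell_k\Sigma^{B_k}=\Sigma(x)+O(n^{2/3}\log n).$$
Substituting this in \eqref{lower}, we find that $x[\BB]=y+O(\sqrt{n\log n})$. Hence $J[\BB]=J(y)+O(m)$ by \eqref{Jmod}, and
$$F(x)\ge J(y)-\tfrac12(y-x)\cdot\Sigma(x)^{-1}(y-x)-Cm .$$
This completes the proof of Proposition~\ref{main}, and with it the proofs of Theorems~\ref{T1}--\ref{T3}.\qed

\end{document}
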